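\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private and Adversarially Robust Low Rank Matrix Estimation:\\ Minimax Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace regression in which an adversary rewrites $o$ of the $n$ outputs and the estimator must also keep the outputs $\eps$-differentially private. For matrix compressed sensing, the lasso and matrix completion, we determine the minimax error up to constant factors and attain it in polynomial time. In all three problems, pure privacy costs as much as $m/\eps$ additional outliers, where $m$ is the effective number of parameters, $r(d_1+d_2)$ or $s\log(ed/s)$. In matrix completion the positions of the observed entries are protected as well. The estimator does not use $o$, and the noise may be heavy-tailed. It samples a short linear sketch of the parameter from a log-concave law built from a modified Huber loss, and decodes the sketch with the nuclear or $\ell_1$ norm.
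\end{abstract}

\noindent\textbf{MSC:} 62G35, 62C20, 68P27.\\
\textbf{Keywords:} Trace regression, Robustness, Differential privacy, Minimax rate, Huber loss.

\tableofcontents

\section{Introduction}
A sparse vector or a low rank matrix can be estimated from far fewer observations than it has entries, and the $\ell_1$ and nuclear norm penalties do this in polynomial time \cite{Tib,NW11,NW12}. This remains true when some outputs are chosen by an adversary. Consider
\begin{align}\label{model}
y_i=\ip{X_i}{B^*}+\xi_i+\theta_i,\qquad i=1,\dots,n,
\end{align}
where the pairs $(X_i,\xi_i)$ are independent copies of $(X,\xi)$ and at most $o$ of the $\theta_i$ are nonzero. The adversary may randomize, and may use everything except the internal randomness of the estimator. We measure errors by $\|\Theta\|_\Sigma=(\E\ip{X}{\Theta}^2)^{1/2}$.

Suppose first that $B^*$ is an $s$-sparse vector in $\R^d$. Nguyen and Tran \cite{NT} bounded the effect of the outliers by $\sqrt{(o/n)\log n}$. This was reduced to $(o/n)\sqrt{\log n\log(n/o)}$ in \cite{DT} and to $(o/n)\log(n/o)$ in \cite{Tho}. Sasai and Fujisawa \cite{SF} showed that penalized Huber regression has, with probability $1-\delta$, an error of order
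\begin{align}\label{SFrate}
\sqrt{\frac mn}+\phi\Big(\frac on\Big),\qquad \phi(x)=x\sqrt{\log(e+1/x)},\quad \phi(0)=0,
\end{align}
where $m=s\log(ed/s)+\log(1/\delta)$. They allowed heavy-tailed noise that depends on the covariates, and they treated matrix compressed sensing and matrix completion by the same argument. Clean covariates are essential here. If covariates can be corrupted too, polynomial-time methods appear to need about $s^2$ observations \cite{BB}.

Differential privacy \cite{DMNS} is a stronger stability requirement, imposed on every data set. Its counterpart of output contamination is \emph{label privacy} \cite{CH,Gha}, where the covariates are public and the outputs are confidential. We ask whether the computational benefit of clean covariates survives under this requirement.

Existing methods give up either accuracy or speed. Randomizing each output leads to the rate $\sqrt{s\log d/(n\eps^2)}$ \cite{WX}, and subsampling improves $\eps^2$ only to $\eps$. The privacy term of noisy iterative thresholding \cite{CWZ} grows like $s^{3/2}$ when the covariates have entries of order one. General conversions of robust estimators into private ones \cite{HKMN,AUZ} give a privacy term close to $m/(n\eps)$, but they search over exponentially many sparse vectors.

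We construct a polynomial-time $\eps$-label private estimator with error of order
\begin{align}\label{ourrate}
\sqrt{\frac mn}+\phi\Big(\frac{o+m/\eps}{n}\Big),
\end{align}
and we prove that \eqref{ourrate} is the minimax rate in the noise model of \cite{SF}, including the logarithm in $\phi$. The same holds for $d_1\times d_2$ matrices of rank $r$, with $m=r(d_1+d_2)+\log(1/\delta)$. For matrix completion with entries and noise of order one, the minimax rate is
\begin{align}\label{ourmc}
\sqrt{\frac{o+m/\eps}{n}},
\end{align}
and we attain it while also hiding which entries were observed.

Two obstacles have to be overcome. First, the exponential mechanism \cite{MT} on a convex set pays for the dimension of that set \cite{BST}, which is $d$ or $d_1d_2$ here. We therefore minimize over all but $O(m)$ linear functionals of the parameter and sample only those. Partial minimization preserves both convexity and sensitivity. Second, the Huber loss has large sensitivity, because a single prediction can be large, and clipping the predictions destroys convexity. We instead take the maximum of the Huber loss and a steeper function that does not involve the output. This is convex, has bounded sensitivity, and distorts the loss no more than $m/\eps$ outliers would.

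Section \ref{sec:res} states the results and Section \ref{sec:rel} discusses earlier work. Section \ref{sec:key} gives the estimator and the statements on which its analysis rests. The proofs are in the Appendix.

\section{Results}\label{sec:res}
Throughout, $0<\eps\le1$ and $0<\delta\le1/4$. For a threshold $\tau>0$, the Huber loss is $H(t)=t^2/2$ if $|t|\le\tau$ and $H(t)=\tau|t|-\tau^2/2$ otherwise. We write $h=H'$. In each problem we define a number $m$ and put
\[
\eta=\frac{o+m/\eps}{n}.
\]
Polynomial time refers to the total encoding length of the data and the tuning parameters.

\begin{definition}[Privacy]
A randomized estimator is $\eps$-label private if
\[
\Pb\{\hat B(\mathcal D)\in A\}\le e^\eps\,\Pb\{\hat B(\mathcal D')\in A\}
\]
for all measurable $A$ and all data sets $\mathcal D,\mathcal D'$ that differ only in one output $y_i$. It is fully $\eps$-private if this holds whenever they differ in one pair $(X_i,y_i)$.
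\end{definition}
The privacy statements below hold for all data sets. The assumptions are needed only for accuracy.

\subsection{Private adversarial matrix compressed sensing}
Let $B^*\in\R^{d_1\times d_2}$ have rank at most $r$, where $1\le r\le d_1\le d_2$. Let $P_1$ and $P_2$ be the projections onto the orthogonal complements of its column and row spaces. Put $\Theta^\perp=P_1\Theta P_2$ and $\Theta^\parallel=\Theta-\Theta^\perp$.

\begin{definition}[Restricted eigenvalue]\label{def:re}
The design has restricted eigenvalue $\kappa>0$ if $\kappa\|\Theta^\parallel\|_{\rm F}\le\|\Theta\|_\Sigma$ whenever $\|\Theta^\perp\|_*\le2\|\Theta^\parallel\|_*$.
\end{definition}
This follows from the condition $\mathrm{MRE}(r,2,\kappa)$ of \cite{SF}. The covariance may be singular and is not known to the estimator.

\begin{assumption}\label{a:cs}
\begin{itemize}
\item[(i)] $\|\ip X\Theta\|_{\psi_2}\le L\|\Theta\|_\Sigma$ for all $\Theta$, where $\|\cdot\|_{\psi_2}$ is the subGaussian norm.
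\item[(ii)] $\E|\xi|\le\sigma$ and $\E[h(\xi)X]=0$.
\item[(iii)] $\|B^*\|_\Sigma\le M$.
\end{itemize}
\end{assumption}
Conditions (i) and (ii) are those of \cite{SF}. In particular, $\xi$ may depend on $X$. The bound $M$ enters only through $\Lambda=\lceil\log_2(2+2M/\tau)\rceil$.

\begin{theorem}\label{t:cs}
Suppose that Assumption \ref{a:cs} holds and that the design has restricted eigenvalue $\kappa$. Let $\rho\ge\kappa$ satisfy $\E(u^\top Xv)^2\le\rho^2$ for all unit vectors $u,v$, and put
\[
m=(\rho/\kappa)^2\,r(d_1+d_2)+\log(1/\delta).
\]
There are constants $C_0,C$ depending only on $L$, and a polynomial-time $\eps$-label private estimator $\hat B$ that does not use $o$, with the following property. If
\begin{align}\label{burn}
\tau\ge C_0\sigma\qquad\text{and}\qquad n\ge C_0\Big(o+\frac{\Lambda(m+\log\Lambda)}{\eps}\Big),
\end{align}
then, with probability at least $1-\delta$,
\begin{align}\label{csbound}
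\|\hat B-B^*\|_\Sigma\le C\tau\Big(\sqrt{\frac mn}+\phi(\eta)\Big).
\end{align}
\end{theorem}

\begin{remark}
Once $n\ge m\eps^{-2}\log(e/\eps)$, the bound \eqref{csbound} has the order of \eqref{SFrate}, so privacy costs only a constant factor. Output randomization loses a factor $\eps^{-1/2}$ at every sample size.
\end{remark}

\begin{remark}
The estimator is tuned by $\eps,\delta,\tau,L,r,\rho,\kappa$ and $M$. The tuning in \cite{SF} also requires $o$, which is noted there as a drawback. It does not require $M$, but Theorem \ref{t:low} shows that a private estimator cannot do without such a bound.
\end{remark}

\subsection{Private adversarial lasso}
Now let $B^*\in\R^d$ have at most $s$ nonzero entries, where $1\le s\le d$. Let $\Theta^\parallel$ and $\Theta^\perp$ be the restrictions of $\Theta$ to the support of $B^*$ and to its complement. Read Definition \ref{def:re} with the $\ell_2$ and $\ell_1$ norms in place of the Frobenius and nuclear norms.

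\begin{theorem}\label{t:lasso}
Suppose that Assumption \ref{a:cs} holds and that the design has restricted eigenvalue $\kappa$. Let $\rho\ge\kappa$ be such that every coordinate of $X$ has second moment at most $\rho^2$. Then the conclusion of Theorem \ref{t:cs} holds with
\[
m=(\rho/\kappa)^2\,s\log(ed/s)+\log(1/\delta).
\]
\end{theorem}

\begin{remark}
This is unlikely to extend to full privacy. A fully $1$-private estimator with $\delta=e^{-s\log(ed/s)}$ tolerates the corruption of order $s\log(ed/s)$ whole observations \cite{GH}. With $n$ of order $m$, that would break the $s^2$ barrier of \cite{BB}.
\end{remark}

\subsection{Private adversarial matrix completion}
Let $B^*$ again have rank at most $r$, where $1\le r\le d_1\le d_2$.

\begin{assumption}\label{a:mc}
\begin{itemize}
\item[(i)] $X$ is uniform on the matrices $e_ke_l^\top$, so that $\|\Theta\|_\Sigma=\|\Theta\|_{\rm F}/\sqrt{d_1d_2}$.
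\item[(ii)] $\Pb(|\xi|\le\tau/2\mid X)\ge1/2$ and $\E[h(\xi)X]=0$.
\item[(iii)] $\|B^*\|_\infty\le a$ and $\tau\ge4a$, where $\|\cdot\|_\infty$ is the largest absolute entry.
\end{itemize}
\end{assumption}
After rescaling, $a$ is the spikiness parameter of \cite{NW12,SF}. The noise need not have any moments.

\begin{theorem}\label{t:mc}
Suppose that Assumption \ref{a:mc} holds and $n\ge d_1\log(2d_2)$. Put $m=r(d_1+d_2)+\log(1/\delta)$. There is a polynomial-time, fully $\eps$-private estimator $\hat B$ that does not use $o$ such that, with probability at least $1-\delta$,
\begin{align}\label{mcbound}
\|\hat B-B^*\|_\Sigma\le C\min\Big\{a,\ \tau\sqrt{\frac mn}+\sqrt{a\tau\eta}\Big\},
\end{align}
where $C$ is a numerical constant.
\end{theorem}

\begin{remark}
For a $d\times d$ matrix with $\tau$ of order $a$, constant relative error is reached from $O(rd/\eps+d\log d)$ observations. The standard route to pure privacy adds Laplace noise to every cell of the table of summed observations. That noise has operator norm of order $a\sqrt d/\eps$, while the signal has operator norm at most $an/d$. Spectral estimation from such a table therefore needs $n$ of order $d^{3/2}/\eps$.
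\end{remark}

\begin{remark}
The contamination term in \cite{SF} is $(o/n)^{\alpha/(2+2\alpha)}$ for noise with $\alpha$ moments, and that paper asks for a treatment of heavy tails and outliers under weaker side conditions. For symmetric noise independent of $X$, Theorem \ref{t:mc} gives $\sqrt{o/n}$ whatever the tails are.
\end{remark}

\subsection{Lower bounds}
An estimator has \emph{accuracy} $\varrho>0$ on a class of instances if $\Pb(\|\hat B-B^*\|_\Sigma\le\varrho)\ge1-\delta$ for every instance and every adversary.

\begin{theorem}\label{t:low}
Let an $\eps$-label private estimator, of any running time, have accuracy $\varrho$.
\begin{itemize}
\item[(i)] Take the class of Theorem \ref{t:cs} or \ref{t:lasso} with standard Gaussian $X$, $\rho=\kappa=1$, $\tau=A\sigma$ for some $A\ge1$, and $M\ge\tau$. There is $c>0$ depending only on $A$ such that $\eta\le c$ implies
\[
\varrho\ge c\,\tau\big(\sqrt{m/n}+\phi(\eta)\big).
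\]
Moreover, for every $n$, $\varrho\ge(M/2)e^{-4n\eps/D}$, where $D=rd_2$ for matrices and $D=s$ for vectors.
\item[(ii)] Take the class of Theorem \ref{t:mc} with independent $N(0,\tau^2/4)$ noise, and let $n\eps\le d_1d_2$. Then, for a numerical constant $c>0$,
\[
\varrho\ge c\min\big\{a,\ \tau\sqrt{m/n}+\sqrt{a\tau\eta}\big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{r:gaps}
Thus \eqref{csbound} and \eqref{mcbound} are sharp in $n$, $m$, $o$ and $\eps$ simultaneously. Two gaps remain. The logarithm in $\phi$ is shown to be necessary using noise that depends on $X$. For independent Gaussian noise, our proof gives the lower bound with $\eta$ in place of $\phi(\eta)$. Also, the term $\Lambda m/\eps$ in \eqref{burn} is matched for matrices when $\log(1/\delta)\le rd_2$, but for the lasso we prove only that order $(m+s\Lambda)/\eps$ is necessary.
\end{remark}

\section{Related works}\label{sec:rel}
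\subsection{Robustness and privacy}
The link between the two subjects goes back to \cite{DL}. The principle that pure privacy costs as much as (entropy)$/\eps$ outliers is due to \cite{HKMN,AUZ}. Polynomial-time versions are known for unstructured Gaussian estimation \cite{HKMN} and regression \cite{ABMT}, where the cost depends on the ambient dimension. The closest work in technique is \cite{PP}, whose Section 10 privately samples a sketch in order to estimate a sparse vector in polynomial time. Our contributions are the modified Huber loss, its combination with sketching at no logarithmic loss in the error, and the resulting minimax rates for model \eqref{model}.

\subsection{Private compressed sensing and private lasso}
Section 1 described \cite{WX,CWZ,AUZ}. As far as we know, \eqref{ourrate} has not been attained in polynomial time before, even for $o=0$. Without sparsity or rank constraints, a nearly optimal label private estimator can be based on the $K$-norm mechanism of \cite{HT}, whose error also contains the square root of a logarithm. Output contamination at randomly chosen positions, without privacy, has a smaller minimax rate \cite{DGKPX}.

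\subsection{Private matrix completion}
Entry-level privacy for low rank approximation was studied in \cite{HR}. The algorithms of \cite{JTT,Chien} protect whole rows, in the joint sense where each user receives only their own row. These works use approximate privacy, and their guarantees are not comparable with Theorem \ref{t:mc}. The use of \cite{BvH} to remove $\log d$ from completion rates follows \cite{Klo}.

\subsection{Other topics}
Several ingredients are borrowed. Private optimization after a random projection, followed by lifting, appears in \cite{KJ}, and \cite{Nik} uses random projections for query release. Log-concave sampling for the exponential mechanism is from \cite{BST}. Upgrading a total variation guarantee to pure privacy is treated in \cite{MV}. Shrinking the domain in rounds is standard \cite{FKT}. Our lower bounds use the packing argument of \cite{HT} in the coupling form of \cite{ASZ}. The polynomial in our running time has high degree, and a practical implementation is left open.

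\section{Main theorem, key propositions, lemmas and corollaries}\label{sec:key}
\subsection{The estimator}
The estimator is specified by the following objects, none of which depends on the protected data:
\begin{itemize}
\item a set $\cB$, which is the whole parameter space or a cube centered at $0$;
\item a Euclidean seminorm $\|\cdot\|_\circ$, and a norm $\cR$ that is computable in polynomial time and equivalent to $\|\cdot\|_{\rm F}$ with known constants;
\item a linear map $\Phi$ into $\R^q$, where $q\ge5+\log(1/\delta)$;
\item positive numbers $\Psi,R_0,R_*$ and $b_0,b_1,\dots$.
\end{itemize}
Put $\cN(\Theta)=\max\{\|\Theta\|_\circ,\cR(\Theta)/\Psi\}$, $R_j=2^{-j}R_0$ and $\Lambda=\lceil\log_2(2+R_0/\tau)\rceil$. Let $J$ be the least $j\ge0$ with $R_j<R_*$. For $0\le j<J$, set
\[
q_j=q+2\log\min\{j+1,J-j\},\qquad
\eps_j=\frac{\eps\,(J-j)}{4\cdot2^{J-j}}+\frac{\eps}{2\Lambda}1_{\{j<\Lambda\}},\qquad
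k_j=\frac{q_j}{\eps_j}.
\]
Here $\eps_j$ is the privacy budget of round $j$, and $k_j$ is the number of outliers whose effect matches the cost of privacy in that round. For a residual $x$ and a change $v$ in the prediction, define
\[
\ell_b(x,v)=\max\big\{H(x-v)-H(x),\ 2\tau|v|-3\tau b\big\}.
\]
Start from $B_0=0$. For $j=0,\dots,J-1$, do the following.
\begin{enumerate}
\item Let $K_j=\{B\in\cB:\cN(B-B_j)\le R_j\}$ and
\begin{align*}
f_j(B)&=\sum_{i=1}^n\ell_{b_j}\big(y_i-\ip{X_i}{B_j},\ \ip{X_i}{B-B_j}\big),\\
F_j(z)&=\min_{B\in K_j}\Big\{\frac{\eps_j}{12\tau b_j}f_j(B)+\frac{800q_j}{R_j}\|\Phi B-z\|_2\Big\}.
\end{align*}
\item Draw $z_j$ from the cube $Q_j=\Phi B_j+[-2R_j,2R_j]^q$ by the procedure of Lemma \ref{l:sample} below, with $F=F_j$, $u=q_j$ and $\eps'=\eps_j$. This procedure approximates the law proportional to $e^{-F_j}$.
\item Let $B_{j+1}\in K_j$ minimize $\cR(B)+8\Psi\|\Phi B-z_j\|_2$ over $K_j$, up to an additive error $\Psi R_j/30$.
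\end{enumerate}
Return $\hat B=B_J$.

\begin{lemma}\label{l:loss}
The function $\ell_b(x,\cdot)$ is convex, and for all $x,x',v$,
\[
|\ell_b(x,v)-\ell_b(x',v)|\le6\tau b,\qquad
0\le\ell_b(x,v)-\{H(x-v)-H(x)\}\le3\tau(|v|-b)_+.
\]
\end{lemma}

\begin{lemma}\label{l:sample}
Let $Q\subset\R^q$ be a cube of side $4R$, let $u\ge q\ge5$ and let $0<\eps'\le1$. There is a randomized procedure that, given a convex $(800u/R)$-Lipschitz function $F$ on $Q$, returns $z\in Q$ with the following properties.
\begin{itemize}
\item[(i)] If $\sup_Q|F-F'|\le\eps'/2$, the laws of $z$ under $F$ and $F'$ differ by a factor of at most $e^{\eps'}$.
\item[(ii)] $F(z)\le\min_QF+4u$ with probability at least $1-3e^{-u}$.
\item[(iii)] The running time, the number of evaluations of $F$ and their precision in bits are polynomial in $u$ and $\log(1/\eps')$.
\end{itemize}
\end{lemma}

\subsection{Main theorem}
Let $\cL(B)=\sum_{i=1}^nH(y_i-\ip{X_i}B)$. In the next theorem the data and $\Phi$ are fixed.

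\begin{theorem}\label{t:main}
The estimator is $\eps$-label private, and runs in time polynomial in $q$ and the input length. Let $B^*\in\cB$ satisfy $\|B^*\|_\circ\le R_0$, and let $\bar R\ge R_*$. Assume that
\begin{itemize}
\item[(C1)] $\cR(\Theta)\le\Psi\|\Theta\|_\circ$ whenever $\cR(B^*+\Theta)\le\cR(B^*)+\cR(\Theta)/3$;
\item[(C2)] $\big|\|\Phi\Theta\|_2-\|\Theta\|_\circ\big|\le\cN(\Theta)/400$ for all $\Theta$.
\end{itemize}
Assume also that, for every $j$ with $R_j\ge\bar R$ and every $\Theta\in\cB-B^*$,
\begin{itemize}
\item[(C3)] $\sum_i(|\ip{X_i}\Theta|-b_j)_+\le k_jb_j$ if $\cN(\Theta)\le R_j$;
\item[(C4)] $\cL(B^*+\Theta)-\cL(B^*)>51\tau k_jb_j$ if $\cN(\Theta)\le2R_j$ and $\|\Theta\|_\circ\ge R_j/200$.
\end{itemize}
Then $\cN(\hat B-B^*)\le3\bar R$ with probability at least $1-\delta/2$.
\end{theorem}

\subsection{Matrix compressed sensing and lasso}
For a norm $\cR$ and $\Psi_0>0$, let $\|\Theta\|_T=\max\{\|\Theta\|_\Sigma,\cR(\Theta)/\Psi_0\}$, with unit ball $T$. Let $G$ be a centered Gaussian element with $\E\ip G\Theta^2=\|\Theta\|_\Sigma^2$, and put $w=\E\sup_{\Theta\in T}\ip G\Theta$. Write $\|\Theta\|_{(l)}^2=l^{-1}\sum_{i\le l}\ip{X_i}\Theta^2$. We use the population version of (C1):
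\begin{align}\label{compat}
\cR(\Theta)\le\Psi_0\|\Theta\|_\Sigma\quad\text{whenever}\quad\cR(B^*+\Theta)\le\cR(B^*)+\cR(\Theta)/3.
\end{align}

\begin{lemma}\label{l:width}
In the setting of Theorem \ref{t:cs}, \eqref{compat} holds for $\cR=\|\cdot\|_*$ and $\Psi_0=3\sqrt{2r}/\kappa$, and $w^2\le C(\rho/\kappa)^2r(d_1+d_2)$. In the setting of Theorem \ref{t:lasso}, it holds for $\cR=\|\cdot\|_1$ and $\Psi_0=3\sqrt s/\kappa$, and $w^2\le C(\rho/\kappa)^2s\log(ed/s)$. Assumption \ref{a:cs} is not needed for this lemma.
\end{lemma}

\begin{proposition}\label{p:cs}
Suppose that Assumption \ref{a:cs} holds, $m\ge w^2+\log(1/\delta)$ and $1\le q\le n$. There are constants $c,C$ depending only on $L$ such that, if $n\ge Cm$ and $\tau\ge C\sigma$, the following hold with probability at least $1-\delta/2$, simultaneously for all $\Theta$ and all choices of the adversary.
\begin{itemize}
\item[(i)] $\big|\|\Theta\|_{(l)}-\|\Theta\|_\Sigma\big|\le C\sqrt{m/l}\,\|\Theta\|_T$ for $l\in\{q,n\}$.
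\item[(ii)] $\sum_{i\in I}|\ip{X_i}\Theta|\le Cn\phi(k/n)\|\Theta\|_T$ for all real $k\ge m$ and all $I$ with $|I|\le k$.
\item[(iii)] For all $R>0$ with $\|\Theta\|_T\le4R$ and $\|\Theta\|_{(n)}\ge R/200$,
\[
\cL(B^*+\Theta)-\cL(B^*)\ge n\tau R\Big(c\min\{1,R/\tau\}-C\sqrt{m/n}-C\phi(o/n)\Big).
\]
\end{itemize}
\end{proposition}

\begin{corollary}\label{c:norm}
Suppose that Assumption \ref{a:cs} and \eqref{compat} hold for some norm $\cR$ as in Section 4.1. Then the conclusion of Theorem \ref{t:cs} holds for any given $m\ge w^2+\log(1/\delta)$.
\end{corollary}
The result therefore covers any structure that a computable norm can exploit, such as group sparsity.

\subsection{Matrix completion}
\begin{proposition}\label{p:mc}
In the setting of Theorem \ref{t:mc}, let $\|\cdot\|_\circ=\|\cdot\|_\Sigma$, $\cR=\|\cdot\|_*$ and $\Psi=3\sqrt{2rd_1d_2}$. Fix $R>0$ and $u\ge m$. With probability at least $1-e^{-u}$, for all choices of the adversary and all $\Theta$ with $\cN(\Theta)\le2R$ and $\|\Theta\|_\infty\le2a$,
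\[
\frac{\cL(B^*+\Theta)-\cL(B^*)}n\ge\frac14\|\Theta\|_\Sigma^2-C\Big(\tau R\sqrt{\frac un}+a\tau\frac{u+o}n\Big).
\]
\end{proposition}

\subsection{Lower bounds}
\begin{lemma}\label{l:pack}
Let $P_0,\dots,P_N$, with $N\ge1$, be laws of one uncontaminated observation. Suppose that an $\eps$-label private estimator has accuracy $\varrho$ on them, and that their parameters are at mutual distances larger than $2\varrho$.
\begin{itemize}
\item[(i)] If each $P_v$ can be coupled with $P_0$ so that the covariates agree and the outputs differ with probability at most $p$, then $4np\ge o+\eps^{-1}\log(N/(2\delta))$.
\item[(ii)] For some $v\ge1$, $n\,\mathrm{KL}(P_v\|P_0)\ge\frac14\log(N/\delta)$.
\end{itemize}
\end{lemma}

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Structure of the appendix}
Section \ref{s:det} proves Theorem \ref{t:main} and makes no assumption on the distribution of the data. Sections \ref{s:toolcs} and \ref{s:toolmc} contain the probabilistic estimates. Sections \ref{s:pcs} and \ref{s:pmc} deduce the upper bounds, and Section \ref{s:low} proves the lower bounds. Unnumbered constants $c,C$ may change between occurrences.

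The function $\phi$ is increasing and $\phi(x)/x$ is decreasing. Hence $\phi$ is subadditive and $\phi(tx)\le t\phi(x)$ for $t\ge1$. Also $\phi(x)\le\sqrt{2x}$ for $x\le1$.

\section{Arguments for fixed data}\label{s:det}
\subsection{The schedule}
Since $\sum_{i\ge1}i2^{-i}=2$ and $q\ge5+\log(1/\delta)$,
\begin{align}\label{sums}
\sum_{j<J}\eps_j\le\eps,\qquad \sum_{j<J}e^{-q_j}\le\frac{\pi^2}{3}e^{-q}\le\frac\delta6.
\end{align}
With $i=J-j$ we have $R_j\ge2^{i-1}R_*$ and $q_j\le qi\le q2^{i-1}$. Therefore
\begin{align}\label{sched}
q_j\le\frac{qR_j}{R_*},\qquad q_j\le k_j\le\frac{8qR_j}{\eps R_*},\qquad
k_j\le\frac{2\Lambda(q+2\log\Lambda)}\eps\quad\text{if }j<\Lambda.
\end{align}
Note also that $R_j\ge\tau$ implies $j<\Lambda$.

\subsection{Proof of Lemma \ref{l:loss}}
A maximum of convex functions is convex. Since $H$ is $\tau$-Lipschitz, $|H(x-v)-H(x)|\le\tau|v|$. If $|v|\ge3b$, the second term of the maximum is at least $\tau|v|$, so $\ell_b(x,v)$ does not depend on $x$. If $|v|\le3b$, changing $x$ changes the first term, and hence the maximum, by at most $2\tau|v|\le6\tau b$. Finally, the second term exceeds the first by at most $3\tau(|v|-b)$. \qed

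\subsection{Proof of Lemma \ref{l:sample}}
Divide $Q$ into $g^q$ congruent cubes, where $g=\lceil3200u\sqrt q\rceil$. Then $F$ varies by at most $1$ on each of them. Let $\mu_F$ be the law on their centers proportional to $e^{-F}$.

We use the following result of \cite{AK}, which is applied in the same way in \cite{BST}. If $F$ is convex and its Lipschitz constant times the diameter of a cell is at most $1$, then the lazy nearest-neighbor Metropolis walk on the centers is within total variation distance $\zeta$ of $\mu_F$ after $\mathrm{poly}(q,g,\log(1/\zeta))$ steps.

Put $\beta=e^{-u}$ and $\zeta=\eps'\beta g^{-q}/4$, and run the walk to accuracy $\zeta/2$. An error $t$ in evaluating $F$ changes each acceptance probability by at most $2t$. With polynomially many bits of precision, we thus obtain a law $\tilde\mu_F$ within distance $\zeta$ of $\mu_F$. The procedure returns a uniformly random center with probability $\beta$, and a draw from $\tilde\mu_F$ otherwise. This proves (iii).

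In case (i), $\mu_F\le e^{\eps'}\mu_{F'}$ pointwise. So $\tilde\mu_F(z)\le e^{\eps'}\tilde\mu_{F'}(z)+4\zeta$ for every center $z$. Since $4\zeta\le(e^{\eps'}-1)\beta g^{-q}$,
\[
(1-\beta)\tilde\mu_F(z)+\beta g^{-q}\le e^{\eps'}\big\{(1-\beta)\tilde\mu_{F'}(z)+\beta g^{-q}\big\}.
\]

For (ii), normalize so that $\min_QF=F(z^\circ)=0$. Convexity gives $F((z+z^\circ)/2)\le F(z)/2$. By a change of variables, $\int_Qe^{-F/2}\le2^q\int_Qe^{-F}$. Comparing each integral with the sum over the centers yields
\[
\E_{\mu_F}e^{F/2}\le e^{3/2}2^q\le e^q.
\]
Markov's inequality gives $\mu_F(F>4u)\le e^{q-2u}\le e^{-u}$. The failure probability is therefore at most $e^{-u}+\zeta+\beta\le3e^{-u}$. \qed

\subsection{Proof of Theorem \ref{t:main}}
\emph{Running time.} The function $F_j$ is a partial minimum of a jointly convex function, so it is convex. It is also $(800q_j/R_j)$-Lipschitz. The set $K_j$ is compact and convex. It contains a known ball whose radius has polynomial encoding length, obtained by moving slightly from $B_j$ toward $0$. The ellipsoid method \cite{GLS} therefore evaluates $F_j$ to polynomially many bits, and carries out step 3, in polynomial time. There are $J\le1+(\log_2(R_0/R_*))_+$ rounds, and $\log(1/\eps_j)\le J+\log(4/\eps)$.

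\emph{Privacy.} Fix $z_0,\dots,z_{j-1}$. These and the public objects determine $B_j$, $K_j$ and $Q_j$. By Lemma \ref{l:loss}, changing one output changes $f_j$ by at most $6\tau b_j$ uniformly. It thus changes $F_j$ by at most $\eps_j/2$. By Lemma \ref{l:sample}(i) and \eqref{sums}, the probability of any sequence $(z_j)_{j<J}$ changes by a factor of at most $e^\eps$. The estimator is a function of this sequence and the public objects.

\emph{Accuracy.} By Lemma \ref{l:sample}(ii) and \eqref{sums}, with probability at least $1-\delta/2$ we have $F_j(z_j)\le\min_{Q_j}F_j+4q_j$ for all $j<J$. We work on this event. Let $j^*\le J$ be the least index with $R_{j^*}<\bar R$. We show by induction that
\begin{align}\label{ind}
\cN(B_j-B^*)\le R_j\qquad(0\le j\le j^*).
\end{align}
For $j=0$ this follows from (C1) with $\Theta=-B^*$. Suppose it holds for some $j<j^*$, so that $B^*\in K_j$.

We first show that $z_j$ is close to $\Phi B^*$. By (C2), $\Phi K_j\subset Q_j$, and so $\min_{Q_j}F_j=\frac{\eps_j}{12\tau b_j}\min_{K_j}f_j$. Let $B'\in K_j$ attain the minimum that defines $F_j(z_j)$. Then
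\[
\|\Phi B'-z_j\|_2\le R_j/200,\qquad f_j(B')\le f_j(B^*)+48\tau k_jb_j.
\]
Lemma \ref{l:loss}, together with (C3) for $\Theta=B_j-B^*$, gives
\[
\cL(B')-\cL(B_j)\le f_j(B'),\qquad f_j(B^*)\le\cL(B^*)-\cL(B_j)+3\tau k_jb_j.
\]
Hence $\cL(B')-\cL(B^*)\le51\tau k_jb_j$. Since $\cN(B'-B^*)\le2R_j$, (C4) forces $\|B'-B^*\|_\circ<R_j/200$. By (C2),
\[
\|\Phi B^*-z_j\|_2\le3R_j/200\le R_j/60.
\]

We now analyze the decoding. Comparing $B_{j+1}$ with $B^*$ in step 3 gives
\begin{align}\label{dec}
\cR(B_{j+1})+8\Psi\|\Phi B_{j+1}-z_j\|_2\le\cR(B^*)+\Psi R_j/6.
\end{align}
Put $\Theta=B_{j+1}-B^*$. Both points lie in $K_j$, so $\cN(\Theta)\le2R_j$ and $\cR(B^*)-\cR(B_{j+1})\le2\Psi R_j$. Thus \eqref{dec} gives $\|\Phi B_{j+1}-z_j\|_2\le13R_j/48$. By (C2),
\[
\|\Theta\|_\circ\le\Big(\frac{13}{48}+\frac1{60}+\frac1{200}\Big)R_j\le\frac{R_j}2.
\]
Suppose that $\cR(\Theta)>\Psi R_j/2$. Then \eqref{dec} gives $\cR(B^*+\Theta)\le\cR(B^*)+\cR(\Theta)/3$, and (C1) gives $\cR(\Theta)\le\Psi R_j/2$, a contradiction. This proves \eqref{ind} for $j+1$.

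In the remaining rounds we use only that $B_{j+1}\in K_j$. It follows that
\[
\cN(\hat B-B^*)\le R_{j^*}+\sum_{j\ge j^*}R_j=3R_{j^*}\le3\bar R.\qed
\]
This last step is the reason why the estimator does not need to know $\bar R$, and hence $o$.

\section{Tools for proving Theorems \ref{t:cs} and \ref{t:lasso}}\label{s:toolcs}
\subsection{Proof of Lemma \ref{l:width}}
For both norms, $\cR(B^*+\Theta^\perp)=\cR(B^*)+\cR(\Theta^\perp)$. The hypothesis in \eqref{compat} therefore implies
\[
\cR(\Theta^\perp)-\cR(\Theta^\parallel)\le\tfrac13\{\cR(\Theta^\perp)+\cR(\Theta^\parallel)\},
\]
that is, $\cR(\Theta^\perp)\le2\cR(\Theta^\parallel)$. Hence $\cR(\Theta)\le3\cR(\Theta^\parallel)$. Now $\Theta^\parallel$ has rank at most $2r$, or at most $s$ nonzero entries. The Cauchy--Schwarz inequality and Definition \ref{def:re} give \eqref{compat}.

For matrices, $w\le\Psi_0\E\|G\|_{\rm op}$. Take $1/4$-nets of the two unit spheres, of sizes at most $9^{d_1}$ and $9^{d_2}$. Then $\|G\|_{\rm op}$ is at most twice the maximum of $u^\top Gv$ over the nets, so $\E\|G\|_{\rm op}\le C\rho\sqrt{d_1+d_2}$.

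For vectors we use Maurey's argument, as in \cite{Bel}. Any $\Theta\in T$ is the mean of a random element of $\{0,\pm\Psi_0e_1,\dots,\pm\Psi_0e_d\}$. Let $Z$ be the average of $s$ independent copies of this element. Then $\E\|Z\|_\Sigma^2\le1+\Psi_0^2\rho^2/s\le10(\rho/\kappa)^2$. Also $Z$ lies in a fixed set $\mathcal Z$ with at most $\binom{2d+s}s\le(3ed/s)^s$ elements. With the convention $0/0=0$,
\[
\ip G\Theta=\E_Z\ip GZ\le\sqrt{10}\,\frac\rho\kappa\,\max_{z\in\mathcal Z}\frac{\ip Gz}{\|z\|_\Sigma}.
\]
The expectation of the maximum is at most $\sqrt{2s\log(3ed/s)}$. \qed

\subsection{Proof of Proposition \ref{p:cs}}
We use two known inequalities. The first is the matrix deviation inequality \cite{LMPV}, applied after whitening on the range of the second moment matrix of $X$. For a fixed index set $I$, with probability at least $1-e^{-u}$,
\begin{align}\label{mdi}
\sup_{\Theta\in T}\Big|\Big(\sum_{i\in I}\ip{X_i}\Theta^2\Big)^{1/2}-\sqrt{|I|}\,\|\Theta\|_\Sigma\Big|\le CL^2(w+\sqrt u).
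\end{align}
The second is Talagrand's comparison inequality \cite[Section 8.6]{Ver}. If $Z_\Theta$ is linear in $\Theta$ and $\|Z_\Theta\|_{\psi_2}\le K\|\Theta\|_\Sigma$, then $\sup_T|Z_\Theta|\le CK(w+\sqrt u)$ with probability at least $1-2e^{-u}$.

Write $v_i=\ip{X_i}\Theta$. We use five events, each of probability at least $1-\delta/10$.

Part (i) is \eqref{mdi} for two index sets, with $u=\log(10/\delta)$.

Next apply \eqref{mdi} to every set $I$ of size $l\ge1$, with $u=\log(10/\delta)+2l\log(en/l)$. The failure probabilities sum to at most $\delta/10$. Since $x\log(e+n/x)$ is increasing in $x$, we obtain
\begin{align}\label{topk}
\sum_{i\in I}v_i^2\le Ck\log(e+n/k)\,\|\Theta\|_T^2\qquad(k\ge m,\ |I|\le k).
\end{align}
Part (ii) follows by the Cauchy--Schwarz inequality.

For (iii), write
\[
H(\xi_i-v_i)-H(\xi_i)=-h(\xi_i)v_i+D_i,\qquad D_i\ge0.
\]
The variables $h(\xi_i)v_i$ are independent and centered, with $\psi_2$ norm at most $L\tau\|\Theta\|_\Sigma$. The comparison inequality gives $|\sum_ih(\xi_i)v_i|\le C\tau\sqrt{nm}\,\|\Theta\|_T$.

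Suppose that $|\xi_i|\le\tau/2$. Then $D_i=v_i^2/2$ for $|v_i|\le\tau/2$. By convexity, $D_i\ge\tau|v_i|/4$ for larger $|v_i|$. In both cases $D_i\ge|v_i|\min\{|v_i|,\tau\}/4$.

Choose $\nu>0$, depending only on $L$, so that the right side of \eqref{topk} is at most $nR^2/(2\cdot200^2)$ when $k=2\nu n$ and $\|\Theta\|_T\le4R$. We may assume $2\nu n\ge m$. Then more than $2\nu n$ indices have $|v_i|\ge R/400$. Otherwise we would have
\[
\sum_iv_i^2\le\frac{nR^2}{400^2}+\frac{nR^2}{2\cdot200^2}<\frac{nR^2}{200^2}.
\]
If $\tau\ge4\sigma/\nu$, then $\Pb(|\xi|>\tau/2)\le\nu/2$. By Hoeffding's inequality and $n\ge Cm$, at most $\nu n$ indices have $|\xi_i|>\tau/2$, with probability at least $1-\delta/10$. Hence $\sum_iD_i\ge cnR\min\{R,\tau\}$.

Finally, replacing $\xi_i$ by $\xi_i+\theta_i$ changes $H(\xi_i-v_i)-H(\xi_i)$ by at most $2\tau|v_i|$. By (ii) with $k=o+m$, the total change is at most $Cn\tau R\{\phi(o/n)+\sqrt{m/n}\}$. Adding the three estimates proves (iii). \qed

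\section{Tools for proving Theorem \ref{t:mc}}\label{s:toolmc}
We prove Proposition \ref{p:mc}. Let $g_1,\dots,g_n$ be independent standard Gaussian variables. We first show that
\begin{align}\label{opn}
\E\Big\|\sum_ig_iX_i\Big\|_{\rm op}\le C\sqrt{n/d_1}.
\end{align}
Let $S_1$ be the largest number of observations in a row or column, and $S_2$ the largest number in a cell. Given the $X_i$, the matrix in \eqref{opn} has independent Gaussian entries whose variances are the cell counts. By \cite[Theorem 3.1]{BvH}, its conditional expected norm is at most $C(\sqrt{S_1}+\sqrt{S_2\log(2d_2)})$.

The maximum of $N$ binomial variables with means at most $\lambda$ has expectation at most $(\log N+\lambda e^t)/t$, for any $t>0$. Taking $t=1$ gives $\E S_1\le\log(2d_2)+en/d_1$. Taking $e^t=2d_2$ gives $\E S_2\log(2d_2)\le2\log d_2+2n/d_1$. Both bounds are at most $4n/d_1$, which proves \eqref{opn}.

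Put $Y_\Theta=H(\xi-\ip X\Theta)-H(\xi)$. Since $|\ip X\Theta|\le2a\le\tau/2$, Assumption \ref{a:mc} gives
\[
\E Y_\Theta\ge\tfrac12\E\big[\ip X\Theta^2\,1_{\{|\xi|\le\tau/2\}}\big]\ge\tfrac14\|\Theta\|_\Sigma^2.
\]
Let $Z$ be the supremum, over the $\Theta$ in the proposition, of the absolute difference between the sample mean of $Y_\Theta$ and its expectation. We apply symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages. Since $\|\Theta\|_*\le2\Psi R$, these give
\[
\E Z\le\frac{C\tau\Psi R}n\,\E\Big\|\sum_ig_iX_i\Big\|_{\rm op}\le C\tau R\sqrt{\frac{rd_2}n}.
\]
For functions bounded by $b$ with variance at most $v$, Talagrand's concentration inequality \cite[Chapter 12]{BLM} states that $Z\le2\E Z+C(\sqrt{vu/n}+bu/n)$ with probability at least $1-e^{-u}$. Here $b=2a\tau$ and $v=4\tau^2R^2$. Each outlier changes $\cL(B^*+\Theta)-\cL(B^*)$ by at most $4a\tau$. This completes the proof. \qed

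\section{Proof of Theorems \ref{t:cs} and \ref{t:lasso}}\label{s:pcs}
By Lemma \ref{l:width}, both theorems follow from Corollary \ref{c:norm} with $m$ multiplied by a numerical constant. To prove the corollary, let $\cB$ be the whole space and take
\begin{gather*}
\|\cdot\|_\circ=\|\cdot\|_{(n)},\qquad\Psi=2\Psi_0,\qquad R_0=2M,\qquad q=\lceil C_1m\rceil,\qquad\Phi\Theta=q^{-1/2}(\ip{X_i}\Theta)_{i\le q},\\
b_j=C_2R_j\sqrt{\log(e+n/k_j)},\qquad R_*=C_3\tau\Big\{\sqrt{\frac mn}+\phi\Big(\frac m{n\eps}\Big)\Big\}.
\end{gather*}
If $q>n$, the estimator returns $0$; this case is excluded by \eqref{burn}. None of these objects depends on the outputs or on $o$. For the analysis, put $\bar R=R_*+C_3\tau\phi(o/n)$. The constants $C_1,C_2,C_3,C_0$ are chosen large, in this order. We check the conditions of Theorem \ref{t:main} on the event of Proposition \ref{p:cs}.

\emph{Step I: (C1) and (C2).} For large $C_1$, the right side of Proposition \ref{p:cs}(i) is at most $\|\Theta\|_T/1600$. If $\|\Theta\|_T=\|\Theta\|_\Sigma$, this gives $\|\Theta\|_\Sigma/2\le\|\Theta\|_\circ\le2\|\Theta\|_\Sigma$. With \eqref{compat}, we obtain (C1). Taking $\Theta=-B^*$ also gives $\|B^*\|_\circ\le R_0$. If instead $\|\Theta\|_T>\|\Theta\|_\Sigma$, then $\|\Theta\|_T=2\cR(\Theta)/\Psi$. In either case $\|\Theta\|_T\le2\cN(\Theta)$. Condition (C2) now follows from part (i) for $l=q$ and $l=n$.

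\emph{Step II: (C3).} We have $k_j\ge m$ and $k_jb_j=C_2nR_j\phi(k_j/n)$. Let $\cN(\Theta)\le R_j$. For large $C_2$, Proposition \ref{p:cs}(ii) gives $\sum_{i\in I}|\ip{X_i}\Theta|\le k_jb_j$ whenever $|I|\le2k_j$. Hence fewer than $\lceil k_j\rceil$ of the values $|\ip{X_i}\Theta|$ exceed $b_j$, and their sum is at most $k_jb_j$.

\emph{Step III: (C4).} By Proposition \ref{p:cs}(iii), it suffices to show that
\begin{align}\label{need}
\sqrt{m/n}+\phi(o/n)+\phi(k_j/n)\le c'\min\{1,R_j/\tau\}\qquad(R_j\ge\bar R),
\end{align}
where $c'>0$ depends only on $L$ and $C_2$. By \eqref{sched},
\[
\phi\Big(\frac{k_j}n\Big)\le\frac{8qR_j}{mR_*}\,\phi\Big(\frac m{n\eps}\Big)\le\frac{8q}{m}\cdot\frac{R_j}{C_3\tau}.
\]
Also $\sqrt{m/n}+\phi(o/n)\le\bar R/(C_3\tau)$. For large $C_3$, this proves \eqref{need} when $R_j<\tau$. If $R_j\ge\tau$, then $j<\Lambda$. By \eqref{sched} and \eqref{burn}, the ratios $m/n$, $o/n$ and $k_j/n$ are then at most $CC_1/C_0$. So \eqref{need} holds for large $C_0$.

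\emph{Step IV.} With probability at least $1-\delta$, Theorem \ref{t:main} gives
\[
\|\hat B-B^*\|_\Sigma\le2\cN(\hat B-B^*)\le6\bar R\le12C_3\tau\{\sqrt{m/n}+\phi(\eta)\}.\qed
\]

\section{Proof of Theorem \ref{t:mc}}\label{s:pmc}
Take $\cB=\{B:\|B\|_\infty\le a\}$, and $\|\cdot\|_\circ,\cR,\Psi$ as in Proposition \ref{p:mc}. Let $q=\lceil C_1m\rceil$, and let $G_1,\dots,G_q$ be independent random sign matrices drawn by the estimator. Put
\[
\Phi\Theta=\frac{(\ip{G_l}\Theta)_{l\le q}}{\sqrt{qd_1d_2}},\qquad R_0=a,\qquad b_j=2a,\qquad
R_*=C_3\Big(\tau\sqrt{\frac mn}+\sqrt{\frac{a\tau m}{n\eps}}\Big).
\]
For the analysis, put $\bar R=R_*+C_3\sqrt{a\tau o/n}$.

\emph{Step I: full privacy.} The data enter only through the $f_j$. For $B\in K_j$ we have $|\ip{X_i}{B-B_j}|\le b_j$. By Lemma \ref{l:loss}, each summand of $f_j$ is then at most $\tau b_j$ in absolute value. Replacing one pair $(X_i,y_i)$ changes $f_j$ by at most $2\tau b_j$. The privacy argument in the proof of Theorem \ref{t:main} therefore applies to such replacements.

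\emph{Step II: (C1)--(C3).} Lemma \ref{l:width} with $\rho=\kappa=(d_1d_2)^{-1/2}$ gives (C1) and $w^2\le Cm$. Apply \eqref{mdi} to the subGaussian matrices $G_l/\sqrt{d_1d_2}$. For large $C_1$, this gives (C2) with probability at least $1-\delta/10$. The sum in (C3) is zero.

\emph{Step III: (C4).} Apply Proposition \ref{p:mc} with $R=R_j$ and $u=q_j$, for each $j<J$. By \eqref{sums}, the total failure probability is at most $\delta/6$. If $R_j\ge\bar R$, then \eqref{sched} gives
\[
\tau R_j\sqrt{\frac{q_j}n}\le\sqrt{\frac qm}\,\frac{R_j^2}{C_3},\qquad
a\tau\,\frac{q_j+k_j+o}n\le\Big(\frac{16q}m+1\Big)\frac{R_j^2}{C_3^2}.
\]
Hence (C4) holds for large $C_3$.

\emph{Step IV.} Theorem \ref{t:main} gives $\|\hat B-B^*\|_\Sigma\le3\bar R$ with probability at least $1-\delta$. Since $\hat B\in\cB$, the error is also at most $2a$. \qed

\section{Proof of Theorem \ref{t:low}}\label{s:low}
\subsection{Proof of Lemma \ref{l:pack}}
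Let $A_v$ be the closed ball of radius $\varrho$ around the parameter of $P_v$. Let $\alpha_v$ be the probability that $\hat B\in A_v$ on an uncontaminated sample from $P_0$. The balls are disjoint, so $\sum_{v\ge1}\alpha_v\le\delta$.

For (i), draw $n$ independent coupled observations from $P_0$ and $P_v$. By Markov's inequality, at most $4np$ outputs differ, with probability at least $3/4$. Let the adversary of the sample from $P_v$ reset the first $o$ differing outputs to their values in the sample from $P_0$. On the event above, the two data sets then differ in at most $(4np-o)_+$ outputs. Applying privacy once for each of these outputs gives
\[
\alpha_v\ge e^{-\eps(4np-o)_+}\big(1-\delta-\tfrac14\big)\ge\tfrac12e^{-\eps(4np-o)_+}.
\]
Summing over $v$ yields $\eps(4np-o)_+\ge\log(N/(2\delta))>0$, which is (i).

For (ii), choose $v\ge1$ with $\alpha_v\le\delta/N$. Under $P_v$, the event $\{\hat B\in A_v\}$ has probability at least $3/4$. By the data processing inequality and $N/\delta\ge4$,
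\[
n\,\mathrm{KL}(P_v\|P_0)\ge\tfrac34\log(N/\delta)-\log2\ge\tfrac14\log(N/\delta).\qed
\]

\subsection{Proof of part (i)}
We use the Varshamov--Gilbert bounds \cite[Lemmas 4.7 and 4.10]{Mas}. There are at least $e^{D/8}$ sign vectors of length $D$, any two of which differ in at least $D/4$ places. For $s\le d/4$, there are at least $(d/s)^{cs}$ binary vectors of length $d$ and weight $s$, any two of which differ in at least $s/2$ places.

For matrices, place the sign vectors in the first $r$ rows. For vectors, use the second family if $s\le d/4$ and the first otherwise. After normalization, we obtain admissible unit directions $V_1,\dots,V_N$ at mutual distances at least $1/2$, with
\begin{align}\label{logN}
\log(N/(2\delta))\ge\log N+\tfrac12\log(1/\delta)\ge c_1m
\end{align}
for a numerical $c_1\in(0,1]$. We use the parameters $0,\beta V_1,\dots,\beta V_N$. If either conclusion of Lemma \ref{l:pack} fails, then $\varrho\ge\beta/4$.

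\emph{Gaussian noise.} With independent $N(0,\sigma^2)$ noise, $\mathrm{KL}(P_v\|P_0)=\beta^2/(2\sigma^2)$. Conclusion (ii) fails for $\beta=\sigma\sqrt{c_1m/(4n)}$, so $\varrho\ge c\sigma\sqrt{m/n}$. These laws can also be coupled with $p=\beta/\sigma$. Taking $\beta=c_1\sigma\eta/5$ gives the bound $\varrho\ge c\sigma\eta$ mentioned in Remark \ref{r:gaps}.

\emph{Dependent noise.} Put $p=c_1\eta/5$. Under $P_0$ let $y=0$. Under $P_v$, with $g=\ip X{V_v}\sim N(0,1)$, let
\[
y=\frac\tau2\,\mathrm{sgn}(g)\,1_{\{|g|>t\}},\qquad\text{where }\Pb(|g|>t)=p.
\]
The two outputs differ with probability $p$. Put $\mu=\E[yg]$. Standard Gaussian tail estimates give $c\tau\phi(p)\le\mu\le C\tau\phi(p)$. In particular, $\mu\le\tau/8$ when $\eta$ is small.

We find the parameter of $P_v$ from the continuous function $U(\beta)=\E[h(y-\beta g)g]$, which satisfies $U(0)=\mu$. Since $h$ is $1$-Lipschitz, $U(\mu)\ge0$. For $\beta\ge0$, the quantity $\{h(y)-h(y-\beta g)\}g$ is nonnegative, and it equals $\beta g^2$ when $\beta|g|\le\tau/2$. Hence
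\[
U(2\mu)\le\mu-2\mu\,\E[g^21_{\{|g|\le2\}}]\le0.
\]
So $U(\beta)=0$ for some $\beta\in[\mu,2\mu]$, which does not depend on $v$.

Take $B^*=\beta V_v$ and $\xi=y-\beta g$. The component of $X$ orthogonal to $V_v$ is centered and independent of $\xi$, so $\E[h(\xi)X]=U(\beta)V_v=0$. For small $\eta$ we also have $\E|\xi|\le\tau p/2+2\mu\le\sigma$ and $\beta\le M$. Thus Assumption \ref{a:cs} holds. By \eqref{logN}, conclusion (i) of Lemma \ref{l:pack} would require $p\ge c_1\eta/4$, so it fails. Therefore $\varrho\ge\mu/4\ge c\tau\phi(\eta)$.

\emph{Dependence on $M$.} We may assume $\varrho<M/2$. The parameter class contains a $D$-dimensional ball of radius $M$. Take a maximal subset of this ball with mutual distances larger than $2\varrho$. By comparing volumes, it has $N+1\ge(M/(2\varrho))^D$ points. Apply Lemma \ref{l:pack}(i) with zero noise and $p=1$. Since $N/(2\delta)\ge N+1$, we obtain $4n\eps\ge D\log(M/(2\varrho))$. \qed

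\subsection{Proof of part (ii)}
Take the $N$ sign matrices of size $r\times d_2$ given by the Varshamov--Gilbert bound, so that \eqref{logN} holds. Let $\gamma_0\in[r/d_1,1]$ and $0<\beta\le a$. Stack $\lfloor\gamma_0d_1/r\rfloor$ copies of each sign matrix, fill the other rows with zeros, and multiply by $\beta$.

The resulting matrices have rank at most $r$, and a fraction $\gamma\in[\gamma_0/2,\gamma_0]$ of their entries is nonzero. Together with $0$, they are at mutual distances at least $\beta\sqrt\gamma$. For $N(0,\tau^2/4)$ noise, $\mathrm{KL}(P_v\|P_0)=2\gamma\beta^2/\tau^2$. Moreover, $P_v$ and $P_0$ can be coupled with $p=\gamma\beta/\tau$.

First take $\gamma_0=1$ and $\beta=\min\{a,\tau\sqrt{c_1m/(16n)}\}$. Conclusion (ii) of Lemma \ref{l:pack} fails, so $\varrho\ge c\min\{a,\tau\sqrt{m/n}\}$.

Next take $\gamma_0=\min\{1,\tau\eta/a\}$ and $\beta=c_1a/5$. This choice is allowed because $\tau\ge a$ and $\eta\ge rd_2/(n\eps)\ge r/d_1$. Now $p\le c_1\eta/5$, so conclusion (i) fails. Hence $\varrho\ge\beta\sqrt\gamma/2\ge c\min\{a,\sqrt{a\tau\eta}\}$. The two bounds together prove the claim. \qed

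\end{document}
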